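# The Cost of One Extra Dimension for Encoders in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareek and Risteski showed that a smooth, strongly invertible generator $\mathbb R^d\to\mathbb R^d$ has, at low noise, an encoder only polynomially larger than itself. We ask what remains of this guarantee when the generator stays smooth and well conditioned, but its latent and observed dimensions differ by one.

We show that a gap of one, in either direction, can make every polynomial-size encoder fail on almost all data. This assumes one-way permutations, and holds with conditioning and smoothness bounded by an arbitrarily small power of $d$. With an extra observed dimension, the hard generator is a bi-Lipschitz parametrization of a hypersurface. With an extra latent dimension, preimages are easy to find and form a single curve, but this curve can visit every orthant of a large block of coordinates. In that case we also identify a tractable regime: condition number $\kappa<2$ forces the curves to be short and gives polynomial-size encoders. For large constant $\kappa$, the exponent must be $\Omega(\sqrt\kappa)$ under the non-uniform exponential time hypothesis.

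## 1 Introduction

A variational autoencoder (VAE) pairs a generator with an encoder that is meant to represent its posterior. Pareek and Risteski (2021) related the size of the encoder to the invertibility of the generator. They proved that smooth bi-Lipschitz bijections have small encoders, and that a certain generator which is constant on orthants does not, if one-way permutations exist.

They work with equal latent and observed dimensions, since a bi-Lipschitz bijection requires it. But their hypothesis combines two properties: good conditioning and equal dimensions. Their hard instance gives up the first, whereas most architectures give up the second.

**Question:** *Does a smooth, well-conditioned generator have a small encoder when its dimensions differ by just one?*

There is reason to expect so. With one extra latent dimension, the low-noise posterior lies along a curve, and one hopes to handle it by quadrature. With one extra observed dimension, the latent is stably determined by the data, and only one equation is redundant.

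We show that the answer is negative in both cases. The main construction is a well-conditioned map $\mathbb R^{n+1}\to\mathbb R^n$ that erases $n$ bits while losing only one dimension. We also show that this cannot happen when the condition number is below two and the smoothness is bounded, which yields a positive result for non-injective generators.

## 2 Our Results

**Setup:** Let $z\sim\mathcal N(0,I_{d_l})$ and $x=G(z)+\beta\xi$, with $\xi$ an independent standard Gaussian. Write $p(z|x)$ for the posterior and $d=\min(d_l,d_o)$. We take $d$ sufficiently large.

**Definition 1 (Regular generator).** A $C^3$ map $G:\mathbb R^{d_l}\to\mathbb R^{d_o}$ with $G(0)=0$ is *regular* if:

1. all $d$ singular values of $J_G(z)$ lie in $[m,M]$, for every $z$, where $m>0$;
2. when $d_l\le d_o$, also $\|G(z)-G(z')\|\ge m\|z-z'\|$ for all $z,z'$;
3. $\|\nabla^2G\|_{op}\le M_2$ and $\|\nabla^3G\|_{op}\le M_3$ everywhere.

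The *map constants* are $1/m,M,M_2,M_3$. The *condition number* is $\kappa=M/m$.

**Definition 2 (Encoder).** A network has *size* $S$ if it has at most $S$ nodes and $S$ parameters, each parameter at most $2^S$ in absolute value. An *encoder* is a network $E(x,\zeta)$ with an auxiliary standard Gaussian input $\zeta$. Its output distribution is $q(z|x)$.

This includes deep latent Gaussians, which alternate networks with additive Gaussian noise. In lower bounds, the encoder's activations come from any fixed finite set of Lipschitz, polynomial-time computable functions. Products of bounded values are covered, through a clipped square.

**Remark 1:** For $d_l=d_o$, regularity is the hypothesis of Pareek and Risteski. For a generator of size $N$ and $\beta=O(d^{-3/2}/\sqrt{\log(d/\epsilon)})$, they obtain an encoder of size $O(N\cdot\mathrm{poly}(d,1/\beta,1/\epsilon))$. It has total variation error $\epsilon$ with probability $1-e^{-\Omega(d)}$ over $x$. The degree of the polynomial does not depend on the map constants.

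### 2.1 Upper bound for one extra latent dimension

Here $O(\cdot)$ hides dependence on the map constants.

**Theorem 1 (Main, upper bound).** *Let $G:\mathbb R^{d+1}\to\mathbb R^d$ be regular and of size $N$. Let $\beta\le d^{-3/2}$ and $2^{-d}\le\epsilon\le1/2$. There is a deep latent Gaussian encoder of size*
$$O\big(N\cdot\mathrm{poly}(d,1/\beta,1/\epsilon,T)\big),$$
*using ReLU and the activations of $G$, such that $d_{TV}(q(z|x),p(z|x))\le\epsilon$ with probability $1-e^{-d}$ over $x$. One can take*
$$T=O\big(d^{\,1/(2\log_2(2/\kappa))}\big)\ \text{ if }\kappa<2,\qquad T=e^{O(\sqrt d)}\ \text{ for every }\kappa .$$

### 2.2 Lower bounds for unequal dimensions

**Conjecture 1 (One-way permutations).** There are permutations $f$ of $\{\pm1\}^n$, computed by polynomial-size circuits, that every polynomial-size circuit family inverts on only an $n^{-\omega(1)}$ fraction of inputs.

**Theorem 2 (Main, lower bound).** *Assume Conjecture 1 and fix $\delta>0$. For each of the shapes $\mathbb R^{d+1}\to\mathbb R^d$ and $\mathbb R^d\to\mathbb R^{d+1}$, there are regular generators of size $\mathrm{poly}(d)$, with smooth activations and map constants at most $d^\delta$, with the following property. For every $\beta=\beta(d)\in(0,1]$ and every polynomial-size family of encoders,*
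$$\mathbb E_x\,d_{TV}\big(q(z|x),p(z|x)\big)=1-o(1).$$

**Remark 2:** For the first shape, any one-way function suffices. Larger dimension gaps follow by adding unused latents or constant outputs.

**Remark 3:** For the first shape, $\frac12\|G(z)-x\|^2$ satisfies the Polyak–Łojasiewicz inequality and has minimum zero for every $x$. Reconstruction is therefore easy even though inference is hard.

We can make the map constants independent of $d$ if the encoder must succeed with very high probability. Call an encoder *accurate* if $d_{TV}(q(z|x),p(z|x))\le1/2$ with probability at least $1-e^{-\sqrt d}$. This asks less than Remark 1 and Theorem 1 provide.

**Conjecture 2 (Non-uniform exponential time hypothesis).** For some $c_0>0$ and infinitely many $n$, 3-SAT on $n$ variables requires circuits of size $2^{c_0n}$.

**Theorem 3 (Dimension-free map constants).** *Let $0<\beta\le d^{-1/2}$.*

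*(a) Under Conjecture 1, there are regular generators $\mathbb R^d\to\mathbb R^{d+1}$ of polynomial size, whose map constants are bounded by an absolute constant, that have no accurate encoders of polynomial size.*

*(b) Under Conjecture 2, there is $c>0$ such that the following holds for every large constant $\kappa$. For infinitely many $d$, some regular generator $\mathbb R^{d+1}\to\mathbb R^d$ of size $O(d)$ has condition number at most $\kappa$, map constants bounded in terms of $\kappa$, and no accurate encoder of size $d^{c\sqrt\kappa}$.*

Thus, under the two conjectures, the statement in Remark 1 holds for a fixed gap $d_l-d_o$ only when that gap is zero.

## 3 Related Work

On the empirical side, Dai and Wipf (2019) study the difficulties VAEs have when data lie on a lower-dimensional manifold. Zhan et al. (2026) regularize autoencoders to be injective and bi-Lipschitz. Our results show that such conditions on a generator do not by themselves guarantee a small encoder.

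On the theoretical side, the closest work is Pareek and Risteski (2021). We use their idea of encoding the input of a one-way permutation in the signs of the latent. Lei et al. (2019) prove NP-hardness of inverting general ReLU generators. Whang et al. (2021) prove worst-case hardness of conditioning a normalizing flow, and Gupta et al. (2024) derive hardness of posterior sampling with diffusion priors from one-way functions. The last two results leave a growing number of coordinates unobserved. Hiding just one coordinate of a well-conditioned flow leaves only an integral along a line, so a different construction is needed here (see Remark 4).

Our maps $\mathbb R^{d+1}\to\mathbb R^d$ are Lipschitz quotients in the sense of Bates et al. (1999). A ratio of two also appears in the injectivity criterion of Maleva (2002) for Lipschitz quotients of the plane. Boumal et al. (2026) determine the topology of the minimizers of smooth Polyak–Łojasiewicz functions, which covers the fact that our fibers are lines. We need bounds on their length. Sampling on the fibers of a generator via the coarea formula appears in Graham and Storkey (2017).

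Our long fibers start from Nesterov's Chebyshev–Rosenbrock chain (see Gürbüzbalaban and Overton, 2012). The new step is to make that chain smooth and well conditioned at every point. Our hypersurface construction resembles reversible erasure (Bennett, 1973) and the use of added dimensions to avoid crossings in neural ODEs (Dupont et al., 2019).

## 4 Proof Overview

### 4.1 Overview of Theorem 1

There are three steps.

1. Each fiber $G^{-1}(y)$ is a line. Any arc of it with chord $D$ splits into two arcs with chords at most $\kappa D/2$. For $\kappa<2$, iteration bounds its length polynomially.
2. At low noise, we draw $y\sim\mathcal N(x,\beta^2I)$, choose a uniform point on a long enough arc of its fiber, and correct by importance resampling.
3. A network can trace the fibers, because errors in arclength accumulate only additively.

### 4.2 Overview of Theorems 2 and 3

Let $s$ be the signs of $n$ latent coordinates. We want the generator to reveal $f(s)$ and erase $s$. A shear reveals $f(s)$, so the difficulty is erasure.

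With an extra latent dimension, we fold each coordinate and couple it to the next. Each fold is switched off before any earlier fold becomes singular. The single spare direction then suffices to keep the Jacobian well conditioned.

With an extra observed dimension, we raise the cell containing $s$ into the new coordinate and slide it to a location indexed by $f(s)$. The height records how far each point has moved, which keeps the map bi-Lipschitz.

## 5 Main ingredients: Theorem 1

Let $G:\mathbb R^{d+1}\to\mathbb R^d$ be regular, and put $\Gamma_y=G^{-1}(y)$. The lemmas of this section do not use $G(0)=0$. They are proved in Appendix B.

### 5.1 Part 1: Length of the fibers

**Lemma 1 (Retraction).** *There is a $C^1$ map $P_y:\mathbb R^{d+1}\to\Gamma_y$ with $\|P_y(z)-z\|\le\|y-G(z)\|/m$. Each $\Gamma_y$ is diffeomorphic to $\mathbb R$.*

Let $\ell(D)$ be the supremum of the lengths of arcs, over all fibers, whose endpoints are at distance at most $D$.

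**Lemma 2 (Length).** *For all $D>0$,*
$$\ell(D)\le(1+\kappa)De^{\kappa M_2D/m},\qquad \ell(D)\le2\,\ell(\kappa D/2).$$
*In particular, if $\kappa<2$ and $D\ge1$, then $\ell(D)\le2\ell(1)D^{1/\log_2(2/\kappa)}$.*

### 5.2 Part 2: The posterior along the fibers

Let $\gamma$ be the prior density and $w=\gamma/\sqrt{\det J_GJ_G^\top}$. Then $M^{-d}\gamma\le w\le m^{-d}\gamma$. Integrals over fibers are with respect to arclength.

**Lemma 3 (Disintegration).** *For every measurable $A$, every $y$ and every $r\ge0$,*
$$p(x)\Pr[z\in A\mid x]=\mathbb E_{y'\sim\mathcal N(x,\beta^2I)}\int_{\Gamma_{y'}\cap A}w,\qquad \int_{\Gamma_y\cap\{\|z\|\ge r\}}w=O\big(m^{-d}e^{-r^2/4}\big).$$

### 5.3 Part 3: Simulation by neural networks

By Lemma 3, only latents of norm $O(\sqrt d)$ matter, so it suffices to trace arcs of length $\ell(O(\sqrt d))$. Appendix C does this with a predictor–corrector scheme built from copies of $G$ and finite-precision arithmetic.

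## 6 Main ingredients: Theorems 2 and 3

Fix a smooth nondecreasing step $\sigma$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. Put
$$\mathrm{Gate}(t_1,\dots,t_k)=1-\sigma\Big(\sum_j\sigma(t_j)\Big).$$
This equals $1$ if all $t_j\le0$, and $0$ if some $t_j\ge1$. An argument written with $\pm$ stands for two arguments.

Also fix a smooth even function $\psi$, nondecreasing on $[0,\infty)$ and constant on $[4,\infty)$, with $\psi(t)=|t|-2$ for $\frac12\le|t|\le\frac72$.

For $K\ge1$ and $0<\lambda\le\frac14$, let
$$a_k=(1+1/K)^{n+1-k},\qquad \psi_k(t)=a_k\psi(t/a_k).$$
Define $\pi:\mathbb R^{n+1}\to\mathbb R^n$ by
$$\pi_k(u)=A_k(u)\,\psi_k(u_k)+\lambda u_{k+1},\qquad
A_k(u)=\mathrm{Gate}\left(\frac{\pm2\psi_j(u_j)-2a_j-a_{k+1}}{a_k-a_{k+1}}:\ j<k\right).$$
In particular, $A_1=1$. Without the factors $A_k$, the Jacobian would have an exponentially small singular value wherever $u_1=0$ and the later coordinates lie on the linear pieces.

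**Lemma 4 (Unfolding).** *There are absolute constants $c,C>0$ such that:*

1. *The singular values of $J_\pi$ lie in $[c\lambda/K,CK]$, and $\|\nabla^i\pi\|_{op}\le CK^i$ for $i=2,3$.*
2. *If $|\psi_j(u_j)|\le a_j$ for all $j\le n$, then every $A_k(u)$ equals $1$.*
3. *For each $s\in\{\pm1\}^n$, there is a zero $u^s$ of $\pi$ with $u^s_{n+1}=0$ and $|u^s_k-2s_ka_k|\le\frac23a_k$ for $k\le n$.*

**Remark 4:** Taking $K=n$ and $\lambda=1/4$ gives $\kappa=O(n^2)$ and $\ell(16\sqrt n)\ge2^n$, unconditionally. Any diffeomorphism obtained by appending one coordinate to $\pi$ therefore has condition number at least $2^n/(16\sqrt n)$. Indeed, that coordinate must be monotone along the fiber, with slope at least the smallest singular value.

The construction for an extra observed dimension is simpler.

**Lemma 5 (Lifting).** *Let $B_i\subset\mathbb R^d$ be finitely many sets and $e_i$ vectors of norm at most $H$. Suppose that, for every $\theta\in[0,1]$, the sets $B_i+\theta e_i$ are at mutual distance at least $\Delta>0$. Let $h:\mathbb R^d\to[0,1]$ be smooth and vanish outside their union. Define*
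$$F(z)=(z+h(z)e_i,\ Hh(z))\ \text{ on }B_i,\qquad F(z)=(z,0)\ \text{ elsewhere}.$$
*Then $F$ is smooth, $\|\nabla^jF\|_{op}\le1+2H\|\nabla^jh\|_{op}$ for $j\ge1$, and*
$$\|F(z)-F(z')\|\ge\frac{\|z-z'\|}{2+4H/\Delta}.$$

Appendix D proves both lemmas. Appendices E and F give the reductions.

## 7 Conclusion

The guarantee for strongly invertible generators depends on the dimensions being exactly equal. Codimension one already permits intractable inference, and so does a single redundant latent, unless the conditioning is good enough to keep its fibers short.

Two questions remain. With one extra latent and constant $\kappa\ge2$, we do not know whether polynomial size suffices: for large $\kappa$ our bounds are $d^{\Omega(\sqrt\kappa)}$ and $e^{O(\sqrt d)}$. In particular, we do not claim that two is a sharp threshold. We also do not know whether failure on almost all data, as in Theorem 2, can be combined with the dimension-free constants of Theorem 3.

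## References

- S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 1999.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. arXiv:1903.05789, 2019.
- E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
- M. Graham and A. Storkey. Asymptotically exact inference in differentiable generative models. *Electron. J. Stat.*, 2017.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- M. Gürbüzbalaban and M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.*, 2012.
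- Q. Lei, A. Jalal, I. Dhillon, and A. Dimakis. Inverting deep generative models, one layer at a time. arXiv:1906.07437, 2019.
- O. Maleva. Lipschitz quotient mappings with good ratio of constants. *Mathematika*, 2002.
- D. Pareek and A. Risteski. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652, 2021.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- J. Whang, E. Lindgren, and A. Dimakis. Composing normalizing flows for inverse problems. *ICML*, 2021.
- Q. Zhan, Z. Zhou, Z. Wang, Q. Long, and L. Shen. Bi-Lipschitz autoencoder with injectivity guarantee. arXiv:2604.06701, 2026.

## Appendix A: Technical Definitions

**Gates.** The first three derivatives of $\mathrm{Gate}$ have operator norm $O(1)$, whatever the number of arguments. To see this, put $\Sigma=\sum_j\sigma(t_j)$. Only the region $\Sigma\le1$ matters. Since $\sigma\ge0$, we have $(\sigma')^2\le2\|\sigma''\|_\infty\sigma$, so $\|\nabla\Sigma\|=O(1)$ there. The higher derivatives of $\Sigma$ are diagonal with bounded entries, and the chain rule gives the claim. Moreover, all derivatives of $\mathrm{Gate}$ vanish wherever its value is $0$ or $1$.

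**Cells.** Define $\chi(u)=\mathrm{Gate}(\pm4\psi(u_j)-3:\text{all }j)$. It equals $1$ if every $|u_j|$ is within $3/4$ of $2$. It vanishes unless every $|u_j|$ lies in $(1,3)$.

Where $\chi>0$, the values $\sigma(u_j)$ are exactly the sign bits of $u$. The activation $\sigma$ also implements Boolean gates, and squares implement products. So for any circuit $f$, the function $\chi(u)f(\operatorname{sgn}u)$ is a network with smooth activations and polynomial overhead. Its first three derivatives are $O(\max_s\|f(s)\|)$, regardless of the circuit size.

**Padding and centering.** Taking a direct sum with an identity map replaces each map constant by at most its maximum with $1$. Subtracting $G(0)$ translates the data by a fixed vector. We therefore ignore centering in the constructions.

**From networks to circuits.** We use the usual truncation argument, as in Pareek and Risteski (2021). On inputs bounded by $2^S$, node values and error amplification in a size-$S$ encoder are $2^{O(S^2)}$. Thus $O(S^2)$ bits of precision give its output within $2^{-S}$. Gaussian and uniform inputs can be sampled to this precision with exponentially small failure probability. The resulting randomized Boolean circuit has size $S^{C_0}$, where $C_0$ depends only on the activations. Fixing its coins optimally does not decrease its average success probability.

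**From circuits to networks.** ReLUs implement Boolean gates exactly. Using steep ramps, a ReLU network of size $\mathrm{poly}(b)$ extracts the binary digits of $t\in(-2^b,2^b)$ down to $2^{-b}$, unless $t$ is within $2^{-3b}$ of a multiple of $2^{-b}$. Adding independent $\mathcal N(0,2^{-2b})$ noise first makes this exception have probability $O(2^{-2b})$. Signs of Gaussians supply random bits. Hence a randomized finite-precision algorithm that queries $G$, and tolerates errors $2^{-b/2}$ in the values it reads, can be run by an encoder. The overhead is polynomial, with one copy of $G$ per query.

## Appendix B: Proofs of Lemmas 1–3

Rescale $G$ so that $m=1$, and write $J=J_G$. Let $R=J^\top(JJ^\top)^{-1}$. Let $v$ be the unit vector in $\ker J$ with $\det\binom{J}{v^\top}>0$. We have $\|R\|\le1$ and
$$dR=-R\,(dJ)\,R+(I-RJ)(dJ)^\top(JJ^\top)^{-1},\qquad dv=-R\,(dJ)\,v .$$
So $R$ and $v$ are $2M_2$-Lipschitz.

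**Proof of Lemma 1.** Let $P_y(z)=u(1)$, where
$$\dot u=R(u)(y-G(z)),\qquad u(0)=z.$$
Then $\frac{d}{dt}G(u)=y-G(z)$, so $u(1)\in\Gamma_y$. The distance bound follows from $\|R\|\le1$. In particular $P_y$ fixes $\Gamma_y$, so $\Gamma_y$ is a retract of $\mathbb R^{d+1}$ and is contractible. It is also a one-dimensional manifold without boundary, hence a line. ∎

**Proof of Lemma 2.** Take $a,b\in\Gamma_y$ at distance $D$, and put $c_t=(1-t)a+tb$. The path $t\mapsto P_y(c_t)$ joins $a$ to $b$ in a line, so it covers the arc between them.

Differentiating the ODE in $z$ and applying Grönwall's inequality gives
$$\|\nabla P_y(z)\|\le(1+\kappa)e^{2M_2\|y-G(z)\|}.$$
Since $\|y-G(c_t)\|\le\kappa D/2$, the first bound follows.

For the second, we may assume $\kappa>1$, since the argument can be applied with $\kappa\downarrow1$. Put $g=\|G(c_t)-y\|$ and $\rho=g/(\kappa^2-1)$. Choose $y'$ at distance $\rho$ from $G(c_t)$, directly away from $y$, and let $z'=P_{y'}(c_t)$. Then $\|z'-c_t\|\le\rho$ and $\|G(z')-y\|=g+\rho$. Since $G(a)=G(b)=y$,
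$$
\begin{aligned}
(g+\rho)^2&\le\kappa^2\big[(1-t)\|z'-a\|^2+t\|z'-b\|^2\big]\\
&=\kappa^2\big[\|z'-c_t\|^2+t(1-t)D^2\big]\le\kappa^2(\rho^2+D^2/4).
\end{aligned}
$$
Substituting $\rho$ gives $g^2\le(\kappa^2-1)D^2/4$.

Now choose a point $z$ on the arc equidistant from $a$ and $b$. It equals $P_y(c_t)$ for some $t$, and its orthogonal projection onto the chord is $c_{1/2}$. Therefore
$$\|z-a\|^2=\|z-b\|^2\le\frac{D^2}4+\|z-c_t\|^2\le\frac{\kappa^2D^2}4 .$$
This proves the recursion. Iterating it $\lceil\log D/\log(2/\kappa)\rceil$ times gives the last claim. ∎

**Proof of Lemma 3.** The identity is the coarea formula. The part of $\Gamma_y$ in the ball of radius $j+1$ lies in an arc of length at most $\ell(2j+2)=e^{O(j+1)}$. Sum the bounds $e^{O(j+1)-j^2/2}$ over integers $j\ge\lfloor r\rfloor$. Undoing the rescaling gives the factor $m^{-d}$. ∎

## Appendix C: Proof of Theorem 1

Keep $m=1$, so that $\beta=O(d^{-3/2})$. With probability $1-e^{-d}$ we have $\|x\|=O(\sqrt d)$. Fix such an $x$.

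**Localization.** If $\|y\|=O(\sqrt d)$, a unit arc starting at $P_y(0)$ has $w\ge e^{-O(d)}$. Hence $p(x)\ge e^{-O(d)}$. Take $r=C_1\sqrt d$ with $C_1$ large. By Lemma 3 and the Gaussian tail bound, the set
$$\mathcal A=\{z:\|z\|\le r,\ \|G(z)-x\|\le\beta r\}$$
has posterior probability at least $1-2^{-d}/10$. The same tail estimate gives $\mathbb E[\|z\|\mid x]=O(\sqrt d)$. Put $T=\lceil\ell(2r)\rceil$, which Lemma 2 bounds as claimed.

**An ideal sampler.** A proposal is generated as follows.

1. Draw $y\sim\mathcal N(x,\beta^2I)$. If $\|y-x\|>\beta r$, give the proposal weight $W=0$.
2. Otherwise choose any $o\in\Gamma_y$ with $\|o\|\le2\|y\|+1\le r$, possibly at random.
3. Let $Z$ be uniform on the arc of length $2T$ centered at $o$, and set $W=w(Z)$.

This arc contains every point of $\Gamma_y$ of norm at most $r$. By Lemma 3, the $W$-weighted law of $Z$ is proportional to $\theta(z)p(z|x)$, where $0\le\theta\le1$ and $\theta=1$ on $\mathcal A$. It is therefore within $\epsilon/10$ of the posterior.

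To bound the weights, let $z^*$ maximize $w$ on $\{\|G(z)-x\|\le\beta r\}$. Since $w(z^*)\ge w(P_x(0))\ge e^{-O(d)}$, we have $\|z^*\|\le r/2$ for $C_1$ large. The differential of $\log\sqrt{\det JJ^\top}$ is $\operatorname{tr}((dJ)R)$, so $\log w$ is $O(d)$-Lipschitz on the ball of radius $r$.

For every accepted $y$, the point $P_y(z^*)$ is within $2\beta r=O(1/d)$ of $z^*$. On an arc of length $1/d$ around it, $w=\Omega(w(z^*))$. Thus
$$\sup W/\mathbb EW=O(dT).$$

Draw $Q$ independent proposals and select one with probability proportional to its weight. Let $\bar W$ be their mean weight. Replacing the normalizer $\bar W$ by $\mathbb EW$ changes the probability of any event by at most
$$\mathbb E\,|\bar W/\mathbb EW-1|=O\big(\sqrt{dT/Q}\big).$$
For a suitable $Q=O(dT/\epsilon^2)$, the selected point is within $\epsilon/4$ of the posterior in total variation.

**Tracing a fiber.** For a small step size $\eta$, a target $y'$ and $|t|\le\eta$, consider
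$$\tilde z^+=\tilde z+R(\tilde z)(y'-G(\tilde z))+t\,v(\tilde z)+e,\qquad\|e\|\le\eta^2 .$$
The error $e$ covers rounding and the computation of $J$ by finite differences. If $\|y'-G(\tilde z)\|\le2\eta$, Taylor's theorem gives $\|y'-G(\tilde z^+)\|=O(\eta^2)$.

First take $t=0$, start at the origin, and move the target from $0$ to $y$ in steps of length at most $\eta$. If $\tilde o$ is the last iterate, then $o=P_y(\tilde o)$ is a valid choice in step 2.

Next keep the target at $y$ and take $t=\pm\eta$. The point $P_y(\tilde z^+)$ is within Euclidean distance $O(\eta^2)$ of the point at signed arclength $t$ from $P_y(\tilde z)$. Both lie on $\Gamma_y$, so by the first bound of Lemma 2 they are also within arclength $O(\eta^2)$. These errors add. After at most $T/\eta$ steps we obtain $Z$ within $O(T\eta)$, and $\log W$ within $O((d+T)T\eta)$. Rounding changes the acceptance test in step 1 with probability exponentially small in the number of bits.

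**Total variation.** Add $\mathcal N(0,\tau^2I)$ to the selected point. The numerical errors then cost $O((d+T)T\eta+T\eta/\tau)$ in total variation. Also,
$$\|\nabla_z\log p(z|x)\|=O\big((\|z\|+\|x\|)/\beta^2\big),$$
so this convolution moves the posterior by $O(\tau d/\beta^2)$.

Take $\tau=c\epsilon\beta^2/d$ and $\eta=c\epsilon\tau/(dT^2)$ with $c$ small. The total error is at most $\epsilon/2$, and the algorithm uses $\mathrm{poly}(d,1/\beta,1/\epsilon,T)$ operations and queries. Appendix A converts it into a network with additional error at most $\epsilon/2$. One Gaussian layer supplies the randomness and a second adds the output noise. ∎

## Appendix D: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** The definition of $A_k$ gives
$$|\psi_j(u_j)|\le a_j+\tfrac12a_{k+1}\ \ \forall j<k\quad\Longrightarrow\quad A_k=1,$$
$$A_k>0\quad\Longrightarrow\quad|\psi_j(u_j)|<a_j+\tfrac12a_k\ \ \forall j<k.$$
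The first implication proves item 2.

Fix $u$, and let $k$ be the largest index with $A_k(u)>0$. For $j<k$, the two implications give $A_j=1$ and $|\psi_j(u_j)|<\frac32a_j$. The latter forces $|\psi_j'(u_j)|=1$. For $j>k$, we have $A_j=0$. All derivatives of $A_j$ therefore vanish at $u$ when $j\ne k$, and
$$(J_\pi\dot u)_j=\begin{cases}\pm\dot u_j+\lambda\dot u_{j+1},&j<k,\\ \langle g,\dot u\rangle+\lambda\dot u_{k+1},&j=k,\\ \lambda\dot u_{j+1},&j>k.\end{cases}$$
Here $g=\nabla(A_k\psi_k)$ is supported on the first $k$ coordinates.

Since $a_k-a_{k+1}\ge a_k/(2K)$ and $a_j\ge a_k\ge1$ for $j<k$, Appendix A and the chain rule give, for $1\le i\le3$,
$$\|\nabla^iA_k\|=O((K/a_k)^i),\qquad\|\nabla^i(A_k\psi_k)\|=O(K^i).$$
The other rows contribute diagonal or bidiagonal tensors with bounded entries. This proves the upper bounds in item 1.

For the lower bound, we solve $J_\pi\dot u=b$. Set $\dot u_k=0$ and solve rows $k-1,\dots,1$ backwards. Then
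$$\|(\dot u_1,\dots,\dot u_k)\|\le\|b\|/(1-\lambda).$$
The remaining rows give $\dot u_{k+1}=(b_k-\langle g,\dot u\rangle)/\lambda$ and $\dot u_{j+1}=b_j/\lambda$ for $j>k$. So $J_\pi$ has a right inverse of norm $O(K/\lambda)$.

For item 3, put $u^s_{n+1}=0$ and $u^s_k=s_k(2a_k-\lambda u^s_{k+1})$. Downward induction gives $|u^s_k|\le\frac83a_k$ and $\lambda|u^s_{k+1}|\le\frac23a_k$. Hence $\psi_k(u_k^s)=-\lambda u^s_{k+1}$, and item 2 gives $\pi(u^s)=0$. ∎

**Proof of Lemma 5.** Near any point, $F$ is given by the first formula with a single vector $e_i$. This proves smoothness and the derivative bounds.

Let $D=\|F(z)-F(z')\|$, and let $e,e'$ be the vectors attached to $z,z'$. A point outside all the $B_i$ has height zero, so we may give it the same index as the other point. The last coordinate gives $H|h(z)-h(z')|\le D$. Therefore
$$\|(z+h(z)e)-(z'+h(z)e')\|\le2D.$$
If the indices agree, then $\|z-z'\|\le2D$. Otherwise, separation at $\theta=h(z)$ gives $2D\ge\Delta$, and
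$$\|z-z'\|\le2D+2H\le(2+4H/\Delta)D.\qquad∎$$

## Appendix E: Proof of Theorem 2

**Preparing the prior.** Let $\Phi$ be the Gaussian distribution function and $t_0=2\sqrt{\ln n}$. Define
$$g(t)=\tfrac74\big(\sigma(n^2t)-\sigma(-n^2t)\big)+\Phi(t)-\tfrac12+t\big(\sigma(t-t_0)+\sigma(-t-t_0)\big).$$
Every summand is nondecreasing, and $g'\ge\Phi'(t_0+1)=\Omega(n^{-4})$. The first three derivatives are $O(n^6)$.

For a standard Gaussian $t$ with sign $s$, the variable $U=\Phi(t)-\frac12-\frac s4$ is uniform on $[-\frac14,\frac14]$ and independent of $s$. Moreover, $g(t)=2s+U$ whenever $n^{-2}\le|t|\le t_0$.

Take latent blocks $z^{(1)},z^{(2)}\in\mathbb R^n$, and put $s=\operatorname{sgn}z^{(1)}$ and $v=z^{(2)}/n$. With probability $1-O(1/n)$,
$$g(z^{(1)})=2s+U,\qquad\|v\|_\infty\le\tfrac12. \tag{1}$$

**One extra latent dimension.** Use Lemma 4 with $K=n$ and $\lambda=1/n$, so that $1\le a_k\le e$. Set $u_k=a_kg(z^{(1)}_k)$ for $k\le n$, and let $u_{n+1}$ be the extra latent. Write $\bar u=(u_k/a_k)_{k\le n}$. The generator outputs
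$$\big(\tilde\pi(u),\ v+n\chi(\bar u)f(\operatorname{sgn}\bar u)\big),\qquad\tilde\pi(u)=\pi(u)-\lambda\chi(\bar u)(u_2,\dots,u_n,0).$$

Where $\chi(\bar u)=0$, we have $J_{\tilde\pi}=J_\pi$. Elsewhere, $A_k=1$, $|\psi_k'(u_k)|=1$ and $|u_k|\le9$ for all $k\le n$. The first $n$ columns of $J_{\tilde\pi}$ then differ from a diagonal sign matrix by $O(\lambda\sqrt n)\le\frac12$ in operator norm. So $\tilde\pi$ has map constants $n^{O(1)}$. The generator does too, since it composes a coordinatewise diffeomorphism, a shear, and $\tilde\pi\times\mathrm{id}$.

On the event (1), its output is
$$\big(a_1s_1U_1,\ \dots,\ a_{n-1}s_{n-1}U_{n-1},\ a_ns_nU_n+\lambda u_{n+1},\ v+nf(s)\big).$$
By symmetry of $U$, the vector $(s_kU_k)_k$ is independent of $s$.

**One extra observed dimension.** Set $u=g(z^{(1)})$. Apply Lemma 5 to $(u,v)$ with
$$B_s=(2s,0)+(-1,1)^{2n},\qquad e_s=(-2s,nf(s)),\qquad h=\chi(u)\,\mathrm{Gate}(\pm2v_j-1:j\le n),$$
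and $H=\|e_s\|$. At time $\theta$, two distinct centers differ by $4(1-\theta)$ in some $u$-coordinate. Because $f$ is injective, they also differ by $2n\theta$ in some $v$-coordinate. One of these numbers is at least $3$, so we may take $\Delta=1$. The map constants are again $n^{O(1)}$. On the event (1), the output is $(U,\,v+nf(s),\,H)$.

**The reduction.** Choose $n=\lfloor d^{c}\rfloor$ with $c=c(\delta)>0$ small, and pad with the identity. The map constants are then at most $d^\delta$.

In both constructions, $x$ agrees with probability $1-o(1)$ with a vector $x^\circ$ that can be sampled efficiently from $f(s)$ and independent randomness. Let $\hat y(x)$ be the sign vector of the $v$-block of $x$. Since $\beta\le1$, we have $\hat y(x)=f(s)$ with probability $1-o(1)$. Define
$$\mathcal S(x)=\Big\{z:\ f(\operatorname{sgn}z^{(1)})=\hat y(x),\ \min_j|z^{(1)}_j|\ge n^{-2}\Big\}.$$
Then $\mathbb E_x\,p(\mathcal S(x)|x)=\Pr[z\in\mathcal S(x)]=1-o(1)$.

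Given $f(s)$, sample $x^\circ$, run the encoder, and return the signs of its first block. By Appendix A, this gives a polynomial-size circuit that inverts $f$ with probability at least $\mathbb E_x\,q(\mathcal S(x)|x)-o(1)$. The margin $n^{-2}$ makes rounding harmless. Conjecture 1 therefore forces $\mathbb E_x\,q(\mathcal S(x)|x)=o(1)$, and the expected total variation distance tends to one. ∎

## Appendix F: Proof of Theorem 3

### F.1 Part (a)

Let $n=\lfloor d^{1/3}\rfloor$. There are codes $c:\{\pm1\}^n\to\{\pm1\}^{n'}$ with $n'=O(n)$, polynomial-time encoding, and polynomial-time decoding from $\Omega(n)$ errors (Sipser and Spielman, 1996). Write the number of correctable errors as $4r^2$. Distinct codewords then have squared Euclidean distance at least $32r^2$.

**The generator.** Let $B_s\subset\mathbb R^{2n'}$ be the ball of radius $r$ around $z_s=(c(s),0)$. Put
$$e_s=(-c(s),c(f(s))),\qquad h_s(z)=1-\sigma\big(2\|z-z_s\|^2/r^2-1\big),\qquad h=\sum_sh_s .$$
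At time $\theta$, distinct centers have squared distance at least $((1-\theta)^2+\theta^2)32r^2\ge16r^2$. So Lemma 5 applies with $\Delta=2r$ and $H=\sqrt{2n'}=O(r)$. Since $\|\nabla^jh\|=O(r^{-j})$, the resulting map $F$ has absolute map constants. Pad it to obtain $G$.

**A small smooth network.** The decoder expects Boolean inputs, so we round with several shifted thresholds. Write $z=(u,v)$, and choose $n'+1$ disjoint intervals $I_j\subset[-\frac12,\frac12]$. Let $b_j$ be a $[0,1]$-valued bump built from $\sigma$, supported in $I_j$ and equal to $1$ on its middle third. Put $\omega_j=\prod_i(1-b_j(u_i))$.

Branch $j$ rounds $u$ using a smooth step whose transition lies in that middle third. It decodes the result to a message $\hat s$ and outputs
$$F_j(z)=(z+h_{\hat s}(z)e_{\hat s},\ Hh_{\hat s}(z)).$$
If $\omega_j>0$, the rounded word is Boolean, and there are two cases.

- If $z\in B_s$, each wrong bit has $|u_i-c(s)_i|\ge\frac12$. There are at most $4r^2$ of them, so $\hat s=s$.
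- If $z$ lies in no ball, then $h_{\hat s}(z)=0$ for every message $\hat s$.

In both cases $F_j=F$. Some interval contains no coordinate of $u$, so some $\omega_j$ equals $1$. Hence
$$F=\sum_j\omega_j\prod_{i<j}(1-\omega_i)\,F_j,$$
which is a polynomial-size network.

**The reduction.** Fix $s$. Replace the prior on the first $2n'$ coordinates by the law of $z_s+V$, where $V$ is uniform on the centered cube inscribed in the ball of radius $r/2$. This cube has side $\Omega(1)$, so the new density is at most $e^{O(n)}$ times the prior density. Moreover,
$$F(z_s+V)=\big((0,c(f(s)))+V,\ H\big).$$
Thus the resulting observation $x$ can be sampled from $f(s)$ alone.

Let $z'$ be drawn from the original posterior $p(\cdot|x)$. Under the original prior, both $\|x-G(z)\|$ and $\|x-G(z')\|$ are at most $3\beta\sqrt d\le3$, except with probability $2e^{-d}$. This implies $\|z-z'\|\le6/m$.

Changing the law of $z$ multiplies exceptional probabilities by at most $e^{O(n)}=e^{o(\sqrt d)}$. So, with probability $1-o(1)$, the posterior draw lies within $3r/4$ of $z_s$ in the first $2n'$ coordinates, and an accurate encoder has error at most $1/2$ at $x$. Rounding and decoding the encoder's output therefore recovers $s$ with probability at least $1/2-o(1)$. A polynomial-size accurate encoder would contradict Conjecture 1. ∎

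### F.2 Part (b)

Use Lemma 4 with constant $K$ and $\lambda=1/4$. Put $L=a_1^3$ and $d=\lceil a_1^{14}\rceil$. Note that $a_1$ is exponential in $n$, and $\ln d\le15n/K$.

**The generator.** Encode a 3-CNF formula by a vector $\phi\in\{\pm1\}^{8n^3}$. For latents $(u,u',v)\in\mathbb R^{n+1}\times\mathbb R^{8n^3}\times\mathbb R$ and $\bar u=(u_k/a_k)_{k\le n}$, define
$$b(u,u')=\chi(\bar u)\chi(u')\,\mathbf 1[\operatorname{sgn}\bar u\text{ satisfies the formula }\operatorname{sgn}u'].$$
The generator outputs $(\pi(u),u',v+b(u,u'))$, padded to dimension $d$. Its size is $O(d)$. The derivatives of $b$ have absolute bounds, so the condition number is $O(K^2)$ and all map constants are bounded in terms of $K$.

**Test observations.** Write the unpadded observation as $(x',x_v)$, where $x'$ observes $(\pi(u),u')$. Given $\phi$, draw $x'$ uniformly from the cube of half-side $n^{-2}$ around $(0,2\phi)$. Draw $x_v$ uniformly from $[L,L+1]$, and the padding from its true law. Until the last paragraph, implicit constants may depend on $K$.

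Suppose $s$ satisfies $\phi$. By Lemma 4, $b=1$ within distance $1/12$ of $(u^s,2\phi)$. Apply Lemmas 1 and 3 to $\pi\times\mathrm{id}$. With probability at least $1/2$, a draw $y\sim\mathcal N(x',\beta^2I)$ is within $o(1)$ of $(0,2\phi)$. Its fiber then has an arc of length $1/24$ in that neighborhood. Since $\|u^s\|^2=O(a_1^2)$,
$$p(x')\Pr[b=1\mid x']\ge e^{-O(a_1^2)},\qquad p(x')\le e^{O(n^3)}. \tag{2}$$
If $\operatorname{sgn}u'\ne\phi$, the noise in $x'$ has norm at least $1$. Bounding its density, using $\beta^{-2}\ge d$, gives
$$p(x')\Pr[\operatorname{sgn}u'\ne\phi\mid x']\le e^{-d/3}. \tag{3}$$

Given $(u,u')$, we have $x_v\sim\mathcal N(b,1+\beta^2)$. Relative to $b=0$, its likelihood is at least $e^{L/3}$ when $b=1$, and is always at most $e^{L+1}$. By (2) and (3),
$$\Pr[b=0\text{ or }\operatorname{sgn}u'\ne\phi\mid x]\le e^{O(a_1^2)}\big(e^{-L/3}+e^{L-d/3}\big)=o(1).$$
Outside this event, $\operatorname{sgn}\bar u$ satisfies $\phi$ and every $|\bar u_k|$ exceeds $1$.

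**The reduction.** By (2), the true density of $(x',x_v)$ on the test set is at least $e^{-O(L^2)}$. The test density is $e^{O(n^3\log n)}$. Its ratio to the true density is therefore at most $e^{O(a_1^6)}=e^{o(\sqrt d)}$. So an accurate encoder finds a satisfying assignment with probability at least $1/3$.

Repeat $O(n^3)$ times and verify each proposed assignment. A union bound lets us fix coins that work for all $2^{8n^3}$ formulas. An accurate encoder of size $S$ thus gives 3-SAT circuits of size $\mathrm{poly}(n)S^{C_0}$. By Conjecture 2, for infinitely many $n$,
$$S\ge2^{c_0n/(2C_0)}\ge d^{\Omega(K)},$$
with an implicit constant independent of $K$. Taking $K$ to be a small constant multiple of $\sqrt\kappa$ completes the proof. ∎
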